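# Fragmentation of excess information in polynomial linear semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

We study the superfluous variables of the parametric dual problem of a linear system in $\mathbb R^n$ whose coefficients are polynomials of degree at most $d$ on a compact interval. The system is assumed to have a Slater point and a bounded solution set. Each index can be tested by one convex program, but we show that the indices passing the test can form exponentially many intervals. For $d\ge 40$ and $2\le n\le d-5$, the largest number of intervals of extraneous, or of strongly extraneous, variables lies between $\binom dn^{1/120}$ and $\binom dn^{6}$. For fixed $n\ge2$ it is at least of order $d^{\lceil n/2\rceil}$. We also prove that, with $n$ and $d$ part of the input and rational data in binary, it is NP-hard to decide whether such a system has any extraneous variable.

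**Key Words:** linear semi-infinite programming, excess of information, extraneous variables, convex hulls of curves, NP-hardness.

**Mathematics Subject Classifications 2020:** 90C34; 90C31; 52A20

## 1 Introduction

Let $T$ be a nondegenerate compact interval. Let $\sigma=\{a(t)'x\ge b(t),\ t\in T\}$ be a system in $\mathbb R^n$ whose coefficients $a_1,\dots,a_n,b$ are polynomials of degree at most $d$. Each $c\in\mathbb R^n$ gives the dual pair

$$P(c):\ \inf c'x\quad\text{s.t.}\quad a(t)'x\ge b(t),\ t\in T,$$

$$D(c):\ \sup\sum_t\lambda_tb(t)\quad\text{s.t.}\quad \sum_t\lambda_ta(t)=c,\ \lambda\in\mathbb R_+^{(T)},$$

where $\mathbb R_+^{(T)}$ consists of the nonnegative functions on $T$ with finite support. Let $F$ be the solution set of $\sigma$. We call $\sigma$ *regular* if $F$ is bounded and contains a Slater point, that is, a point satisfying every inequality strictly.

Goberna, Jornet and Molina [11] distinguish several ways in which an index $s\in T$ can be unnecessary.

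- It is *redundant* if its deletion preserves $F$.
- It is *DVS* (respectively *DOS*) if its deletion preserves the optimal value (respectively the optimal set) of $D(c)$ for every $c$.
- It is *extraneous* (respectively *strongly extraneous*) if, whenever $D(c)$ is solvable, some (respectively every) optimal solution has $\lambda_s=0$.
- It is *nonbinding* if its inequality is strict on all of $F$.

They characterize these properties one index at a time, by tests involving the single parameter value $c=a(s)$. For a finite consistent system, this finds all the excess information with one linear program per constraint.

This paper asks how far those tests can be turned into a description of the whole excess when $T$ is an interval. In a regular system every index is redundant and DVS, while the strongly extraneous, DOS and nonbinding indices coincide (Lemma 2.1). Two sets therefore remain to be described:

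$$S:=\{s\in T\mid s\text{ is strongly extraneous}\}\ \subset\ E:=\{s\in T\mid s\text{ is extraneous}\}.$$

Write $\#A$ for the number of connected components of $A\subset\mathbb R$. Let $N(n,d)$ be the largest value of $\max\{\#E,\#S\}$ over regular systems. Sections 3 to 5 prove that

$$\binom dn^{1/120}\le N(n,d)\le\binom dn^{6}\qquad(d\ge40,\ 2\le n\le d-5).\tag{1}$$

The exponents become $\frac12-o(1)$ and $1+o(1)$ when $\min\{n,d-n\}$ tends to infinity and is $o(d)$. All our lower bounds hold for $\#E$ and $\#S$ in the same system. Section 6 shows that it is NP-hard even to decide whether these sets are nonempty.

The following example exhibits the exponential growth. It is justified in Section 4.

**Example 1.1** For $x\in\mathbb R^n$, $n\ge2$, put $x_{n+1}:=0$ and

$$u_i:=x_i-\tfrac14x_{i+1},\qquad \bar u_i:=1-x_i-\tfrac14x_{i+1},\qquad i=1,\dots,n.\tag{2}$$

List these functions as $\ell_1,\dots,\ell_{2n}$ and consider, for $t\in[-1,4n+2]$, the inequalities

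$$\prod_{i=1}^{2n}(t-2i-1)^2\left[t^2-2x_1t+\sum_{i=1}^n16^{1-i}u_i-\delta+\varepsilon^2\sum_{i=1}^{2n}\frac{\ell_i+\eta}{(t-2i-1)^2}\right]\ge0 .$$

If $\delta,\eta,\varepsilon>0$ are chosen small enough, in this order, this is a regular system of degree $4n+2$ with $\#E,\#S\ge2^n+1$.

Extraneous variables go back to Charnes, Cooper and Thompson [4], and solution sets of polynomial systems are studied in [10]. Our counting problem is equivalent to one about the arcs in which a rational curve meets the boundary of its convex hull (see Section 2). The closest work we know concerns low dimensions. Ranestad and Sturmfels [17] compute the algebraic boundary of the convex hull of a space curve. Ciripoi, Kaihnsa, Löhne and Sturmfels [5] count boundary patches experimentally for trigonometric space curves. Arroyo, Brugallé and López de Medrano [2] determine the largest number of edges of the convex hull of a nonsingular hyperbolic plane curve of even degree. We know of no earlier superpolynomial lower bound for the number of arcs.

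Our constructions start from polytopes with large planar shadows, a subject developed in [15], [1] and [8]. The inequalities $u_i,\bar u_i\ge0$ define a Klee–Minty cube, whose exponential shadow appears in [8]. Lemma 4.2(ii) is a deformed product [1] based on the folding idea of [3] and [13]. Encoding a hard problem by a polytope and a parabola follows Pardalos and Vavasis [16]. Bézout bounds for optimality conditions are used in [7] to limit the complexity of projected spectrahedra. Finally, Disser and Skutella [6] prove that it is hard to decide whether a variable is ever used along a one-parameter family of linear programs. In our setting the parameter is unrestricted, and the difficulty lies in finding the index.

## 2 Preliminaries

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$, and let $\mathcal P_d^+$ be the cone of those that are nonnegative on $T$. Put

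$$p_x(t):=a(t)'x-b(t),\qquad V:=\operatorname{span}\{a_1,\dots,a_n,b\}.$$

Let $K$ be the convex cone generated by $(0_n,-1)$ and the vectors $(a(t),b(t))$, $t\in T$. Define $K_s$ in the same way with $t\ne s$, and set

$$I_s:=\{\alpha\mid(a(s),\alpha)\in K\},\qquad J_s:=\{\alpha\mid(a(s),\alpha)\in K_s\}.$$

We use the following results of [11], valid for any consistent system.

- (a) Either $J_s=I_s$ or $\max I_s=b(s)$ (Lemma 2.1 there).
- (b) The index $s$ is DVS if and only if $J_s\neq\emptyset$ and $\sup J_s=\sup I_s$ (Proposition 4.1).
- (c) If $I_s$ has a maximum, then $s$ is extraneous if and only if $J_s=I_s$ (Proposition 5.1).
- (d) The conditions "$s$ is strongly extraneous", "$s$ is DOS" and "$\sup J_s>b(s)$" are equivalent, and they imply that $s$ is nonbinding (Propositions 5.2, 5.5 and 6.1).

We also use two standard facts from [12]. The linear consequences of a consistent system are the elements of $\operatorname{cl}K$. A problem with compact index set, continuous coefficients, a Slater point and finite value has no duality gap.

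**Lemma 2.1** *Let $\sigma$ be regular and $s\in T$. Then $\dim V=n+1$, and $K$ is closed, pointed and generated by the vectors $(a(t),b(t))$ alone. Moreover:*

*(i) $s$ is redundant and DVS.*

*(ii) $s\in S$ if and only if $s$ is nonbinding, if and only if no nonzero element of $V\cap\mathcal P_d^+$ vanishes at $s$.*

*(iii) $s\in E$ if and only if there is $\lambda\in\mathbb R_+^{(T\setminus\{s\})}$ with $p(s)=\sum_t\lambda_tp(t)$ for all $p\in V$.*

**Proof.** Let $x^0$ be a Slater point. The generators of $K$ form a compact set and have positive scalar product with $(x^0,-1)$, so $K$ is closed and pointed.

Since $F$ is bounded and $a$ is continuous, only $x=0$ satisfies $a(t)'x\ge0$ for all $t\ne s$. Hence the vectors $a(t)$, $t\neq s$, generate $\mathbb R^n$ as a cone. Some nontrivial nonnegative combination of them vanishes, and the same combination of the $b(t)$ is negative by Slater's condition. Thus the generator $(0_n,-1)$ can be omitted from both $K_s$ and $K$.

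Suppose that $p=a'x-\kappa b\in\mathcal P_d^+$ with $\kappa\le0$. Then $a'(x-\kappa x^0)=p-\kappa p_{x^0}\in\mathcal P_d^+$. Hence $x=\kappa x^0$ and $p=\kappa p_{x^0}$, which forces $\kappa=0$ and $x=0$. It follows that $\dim V=n+1$, and that the nonzero elements of $V\cap\mathcal P_d^+$ are the positive multiples of the polynomials $p_x$, $x\in F$.

(i) Redundancy follows from continuity. The dual value function of the system without $s$ is finite and concave on $\mathbb R^n$, hence continuous. It is at least $b(t)$ at $a(t)$ for $t\ne s$, so $\sup J_s\ge b(s)$. Now use (a) and (b).

(ii) If $s$ is nonbinding, compactness of $F$ and closedness of $K$ give $\sup I_s>b(s)$. Then $s\in S$ by (a) and (d). The rest follows from (d) and the description of $V\cap\mathcal P_d^+$.

(iii) The interval $I_s$ is closed and bounded above. By (c), $s\in E$ if and only if $(a(s),b(s))\in K_s$. ■

Thus $E$ and $S$ depend only on $V$. Conversely, every subspace $V\subset\mathcal P_d$ of dimension at least two that contains a positive polynomial comes from a regular system. Take as $a_1,\dots,a_n$ a basis of $\{p\in V\mid\int_Tp=0\}$, and choose $b\in V$ with $\int_Tb=-1$.

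For the rational curve $\gamma:=a/p_{x^0}$ in $\mathbb R^n$, the lemma says that $s\in S$ exactly when $\gamma(s)$ is interior to $\operatorname{conv}\gamma(T)$. Likewise, $s\in E$ exactly when $\gamma(s)\in\operatorname{conv}\gamma(T\setminus\{s\})$.

The next device stores an ordinary linear constraint at the cost of two degrees. Given an interval $I=[\rho,\bar\rho]$, an integer $m\ge1$ and $0<\varepsilon\le1/(2m)$, set

$$T:=[\rho,\bar\rho+2m],\qquad\tau_i:=\bar\rho+2i-1,\qquad\Pi(t):=\prod_{i=1}^m(t-\tau_i)^2.\tag{3}$$

For $g\in\mathcal P_e$ and $P,\beta\in\mathbb R^m$, let

$$f[g,P,\beta](t):=g(t)+\sum_{i=1}^m\left(\frac{\varepsilon^2P_i}{(t-\tau_i)^2}+\frac{\varepsilon\beta_i}{t-\tau_i}\right).$$

The product $\Pi f[g,P,\beta]$ belongs to $\mathcal P_{e+2m}$ and is linear in $(g,P,\beta)$. Its value at $\tau_i$ has the sign of $P_i$.

**Lemma 2.2** *Let $f=f[g,P,\beta]$ satisfy $\Pi f\ge0$ on $T$. Suppose that $|g|\le A$ on $T$ and $P_i\le A$ for all $i$. Then $P\ge0$, $|\beta_i|\le6A$ for all $i$, and $|f-g|\le7Am\varepsilon$ on $I$.*

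**Proof.** Evaluation at the $\tau_i$ gives $P\ge0$. Let $B=|\beta_i|$ be the largest of the $|\beta_l|$. At one of the points $\tau_i\pm\varepsilon$, the $i$th summand equals $P_i-B$. This point is at distance at least one from the other poles, so

$$0\le2A-B+m(\varepsilon^2A+\varepsilon B)\le3A-B/2 .$$

The last estimate of the lemma follows because $I$ is at distance at least one from every pole. ■

## 3 Systems with alternating superfluous variables

A *comb of type $(r,m,e)$ with $D$ teeth* consists of a bounded polyhedron

$$R=\{y\in\mathbb R^r\mid\ell_i(y)\ge0,\ i=1,\dots,m\},$$

an affine map $y\mapsto g_y$ from $\mathbb R^r$ to $\mathcal P_e$, and *separators* $\rho_0<\dots<\rho_D$, subject to three conditions.

- (C1) $g_y(\rho_j)>0$ for all $y\in R$ and all $j$.
- (C2) There are $y^0,\dots,y^D\in R$ such that $g_{y^0}>0$ on $\mathbb R$ and, for $j\ge1$, the polynomial $g_{y^j}$ takes a negative value but is positive outside $]\rho_{j-1},\rho_j[$.
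- (C3) The linear span of $\{g_y\mid y\in\mathbb R^r\}$ contains $1$ and $t$.

**Proposition 3.1** *Suppose that there is a comb of type $(r,m,e)$ with $D$ teeth, and that*

$$n\ge r,\qquad d\ge e+2m,\qquad d-n\ge e+1+m-r .$$

*Then some regular system in $\mathbb R^n$ of degree at most $d$ has $\#E,\#S\ge D+1$.*

**Proof.** *Step 1: adjusting the comb.* Adding the constraint $1\ge0$ increases $m$ by one. Replacing $\ell_1\ge0$ by $\ell_1-w\ge0$ and $w\ge0$, with a new variable $w$, increases both $r$ and $m$ by one. Both operations preserve (C1)–(C3).

Put $m':=\lfloor(d-e)/2\rfloor$ and $r':=\max\{r,n-m'\}$. The hypotheses give $r'\ge r$ and $m'-r'\ge m-r$, so we can pass to type $(r',m',e)$. We may therefore assume that

$$r\le n\le r+m,\qquad e+2m\le d .$$

Next replace every $\ell_i$ by $\ell_i+\eta$. For small $\eta>0$, compactness shows that (C1) persists. We now also have $\ell_i(y^j)>0$ for all $i,j$.

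*Step 2: the system.* Use (3) with $I=[\rho_0,\rho_D]$. The variables are $x=(y,\beta_1,\dots,\beta_{n-r})$, and the remaining $\beta_i$ are set to zero. Define $\sigma$ by

$$p_x:=\Pi f[g_y,\ell(y),\beta],\qquad \ell:=(\ell_1,\dots,\ell_m).$$

The point $(y^0,0)$ is a Slater point. If $x\in F$, evaluation at the poles gives $y\in R$. Lemma 2.2 then applies with a constant $A$ independent of $x$ and $\varepsilon$. So $F$ is bounded and $\sigma$ is regular. The same lemma and (C1) show that, for small $\varepsilon$, every $\rho_j$ is nonbinding. Hence $\rho_j\in S$.

*Step 3: nonextraneous indices.* By (C3), $V$ contains polynomials $\Pi f_0$ and $\Pi f_1$ with $f_0\to1$ and $f_1\to t$ in $C^1(I)$ as $\varepsilon\to0$. For small $\varepsilon$, the ratio $f_1/f_0$ is strictly increasing on $I$. Distinct indices in $I$ therefore have nonproportional vectors $(a(t),b(t))$.

Fix $j\ge1$. For small $\varepsilon$, the point $x^j:=(y^j,0)$ violates some constraint, and all constraints that it violates have indices in $]\rho_{j-1},\rho_j[$. Since $K$ is generated by its extreme rays, one of them is spanned by a vector $(a(s),b(s))$ with $p_{x^j}(s)<0$.

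If $s$ were extraneous, Lemma 2.1(iii) would give another index $t$ whose vector spans the same ray. Then $p_{x^j}(t)<0$, so both $s$ and $t$ would lie in $I$, which is impossible.

Thus any two consecutive separators have an index outside $E$ between them. Since all separators belong to $S\subset E$, the result follows. ■

## 4 Lower bounds for the number of intervals

A *contact polytope of type $(r,m)$* is a polytope $R=\{y\in\mathbb R^r\mid\ell_i(y)\ge0,\ i\le m\}$ together with affine functions $X,Z$ such that $Z\ge X^2$ on $R$. Its *contacts* are the values of $X$ at the points of $R$ where $Z=X^2$.

**Lemma 4.1** *A contact polytope of type $(r,m)$ with $D\ge3$ contacts yields:*

*(i) a comb of type $(r,m,2)$ with $D$ teeth;*

*(ii) a comb of type $(m+2-r,m+2,2)$ with $D-1$ teeth;*

*(iii) for each integer $h\ge1$, a comb of type $(r+1,m+2,2h)$ with $h(D-2)$ teeth.*

**Proof.** Let $s_1<\dots<s_D$ be the contacts, and choose $\rho_0<s_1<\rho_1<\dots<s_D<\rho_D$. Put

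$$G_y(t):=t^2-2X(y)t+Z(y)=(t-X)^2+(Z-X^2).$$

Let $y^0$ be the midpoint of two points realizing different contacts. For all small $\delta>0$,

$$G_y(\rho_j)\ge2\delta\quad(y\in R,\ 0\le j\le D),\qquad G_{y^0}\ge2\delta\ \text{ on }\mathbb R.\tag{4}$$

In particular, $(\rho_j-s_i)^2\ge2\delta$ for all $i,j$. The affine map $(X,Z)$ is onto $\mathbb R^2$, since its image contains three noncollinear points. This gives (C3) in (i), and also in (iii) once the variable $w$ below is included.

(i) Take $g_y:=G_y-\delta$. A point realizing $s_j$ gives the polynomial $(t-s_j)^2-\delta$, so (4) implies (C1) and (C2).

(ii) Consider the tuples $(c_0,c_1,P_0,\dots,P_m)$ satisfying the identity of affine functions

$$Z+c_1X+c_0=P_0+\sum_{i=1}^mP_i\ell_i .$$

Since $R$ is bounded, $1,\ell_1,\dots,\ell_m$ span all affine functions. The tuples therefore form an affine space of dimension $m+2-r$, on which $(c_0,c_1)$ takes every value. Assign to each tuple the polynomial $g:=t^2+c_1t+c_0+\delta$. Then (C3) holds.

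If $P\ge0$, evaluating the identity at the contacts gives $g(s_j)\ge\delta$. We take $s_1,\dots,s_D$ as separators. By (4) and Farkas' lemma, the polynomials $t^2+\delta$ and $(t-\rho_j)^2-\delta$, $1\le j<D$, arise from tuples with $P\ge0$.

Impose $P\ge0$ and $\sum_iP_i\le B$, with $B$ large enough to retain these tuples. The resulting polyhedron is bounded because $P$ determines $(c_0,c_1)$, and (C1) and (C2) hold.

(iii) Let $\theta$ be a rescaled Chebyshev polynomial of degree $h$ that maps each of $h$ consecutive subintervals of $[0,1]$ monotonically onto $[\rho_0,\rho_D]$. Add a variable $w\in[0,1]$ and put

$$g_{y,w}(t):=G_y(\theta(t))-\delta+\tfrac\delta2(t^2-2wt).$$

The last term is at least $-\delta/2$. By (4), this polynomial is positive whenever $y\in R$ and $\theta(t)\in\{\rho_0,\dots,\rho_D\}$. It is positive everywhere if $y=y^0$.

There are $h(D-2)$ points $t^*\in[0,1]$ with $\theta(t^*)=s_j$ for some $1<j<D$. We can enclose and separate them by points where $\theta$ takes a value $\rho_i$. Take these as separators.

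For small $\delta$, the segment from $(s_j,s_j^2)$ to $(s_j,s_j^2+2\delta)$ lies in the triangle with vertices $(s_i,s_i^2)$, $i\in\{1,j,D\}$. Given $t^*$ and $0<\kappa<\delta$, we can therefore choose $y\in R$ with

$$X=s_j,\qquad Z=s_j^2+\delta+\tfrac\delta2(t^*)^2-\kappa .$$

Then

$$g_{y,t^*}(t)=(\theta(t)-s_j)^2+\tfrac\delta2(t-t^*)^2-\kappa,$$

which satisfies (C2) for small $\kappa$. ■

**Lemma 4.2** *There are contact polytopes:*

*(i) of type $(r,2r)$ with $2^r$ contacts, for every $r\ge1$;*

*(ii) of type $(2k,k(q+3)+1)$ with $q^k$ contacts, for all integers $k\ge1$ and $q\ge2$.*

**Proof.** (i) Use the functions (2) in variables $y_1,\dots,y_r$, and let $R=\{u_i\ge0,\ \bar u_i\ge0,\ i\le r\}$. On $R$ we have $0\le y_i\le1$ and $u_i+\bar u_i\ge1/2$. Put $X:=y_1$ and $Z:=\sum_i16^{1-i}u_i$. The identities $u_i\bar u_i=u_i-y_i^2+y_{i+1}^2/16$ telescope to

$$Z-X^2=\sum_{i=1}^r16^{1-i}u_i\bar u_i.\tag{5}$$

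So $Z\ge X^2$, with equality exactly when each $y_i$ equals $y_{i+1}/4$ or $1-y_{i+1}/4$. The two alternatives have disjoint ranges, so the $2^r$ resulting points have different first coordinates.

(ii) The variables are $(\xi_i,z_i)$, $1\le i\le k$. Set $\xi_0:=1/2$, $z_0:=1/4$ and $\Delta_i:=z_i-\xi_i^2$. For each $i$, writing $h=q^{i-1}$, impose $0\le\xi_i\le qh$ and

$$\Delta_i+(\xi_i-jh)^2\ge\Delta_{i-1}+(\xi_{i-1}-\iota_jh)^2,\qquad j=0,\dots,q,\tag{6}$$

where $\iota_j\in\{0,1\}$ is the parity of $j$. The squares of the variables cancel, so (6) is linear. Finally impose $z_k\le q^{2k}$, and put $X:=\xi_k$, $Z:=z_k$.

Let $v:=\operatorname{dist}(\xi_i,2h\mathbb Z)\in[0,h]$. Two consecutive multiples of $h$ enclosing $\xi_i$ give, by (6),

$$\Delta_i-\Delta_{i-1}\ge\max\{\xi_{i-1}^2-v^2,\ (h-\xi_{i-1})^2-(h-v)^2\}\ge0 .$$

The maximum vanishes only if $\xi_{i-1}=v$. Conversely, if $\xi_{i-1}=v$ and $\Delta_i=\Delta_{i-1}$, all the inequalities (6) hold.

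Thus $0=\Delta_0\le\dots\le\Delta_k\le q^{2k}$, so the polyhedron is bounded and $Z\ge X^2$. Equality holds exactly when $\Delta_i=0$ and $\xi_{i-1}=\operatorname{dist}(\xi_i,2q^{i-1}\mathbb Z)$ for all $i$. Each $\xi_{i-1}\in\,]0,h[$ has exactly $q$ such preimages $\xi_i$, all in $]0,qh[$. There are therefore $q^k$ contacts. ■

Example 1.1 is the system of Proposition 3.1 built from Lemmas 4.2(i) and 4.1(i), with $I=[-1,2]$.

**Proposition 4.1** *Let $k\ge1$ and $q\ge3$ be integers. If $2k\le n\le d-2k-3$ and $d\ge2k(q+3)+8$, then some regular system in $\mathbb R^n$ of degree at most $d$ has $\#E,\#S\ge q^k$.*

**Proof.** Take the polytope of Lemma 4.2(ii), so that $m=k(q+3)+1$ and $d\ge2m+6$. If $n\le d/2$, then $d-n\ge m+3$, and Proposition 3.1 applies to the comb of Lemma 4.1(i). If $n>d/2$, then $n\ge m+3$, and it applies to the comb of Lemma 4.1(ii). ■

**Corollary 4.1** *For each fixed $n\ge2$ there is $c_n>0$ such that, for all large $d$, some regular system in $\mathbb R^n$ of degree at most $d$ has $\#E,\#S\ge c_nd^{\lceil n/2\rceil}$.*

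**Proof.** For $n=2k$, use Proposition 4.1 with $q$ as large as possible. For $n=2k+1$, use Lemmas 4.2(ii) and 4.1(iii) with $h=q$. The comb has $q(q^k-2)$ teeth, and Proposition 3.1 applies once $d\ge2q+2k(q+3)+6$. ■

In particular, a rational curve of degree at most $d$ in $\mathbb R^3$ can return to the boundary of its convex hull on the order of $d^2$ times.

## 5 An upper bound for the number of intervals

In this section $T=[0,1]$ and $d\ge2$. We write $\operatorname{ev}_s$ for evaluation at $s$.

We use the multihomogeneous Bézout theorem [14]. Consider a square polynomial system whose unknowns form groups of sizes $n_1,\dots,n_4$, and whose $i$th equation has degree at most $d_{il}$ in group $l$. The number of its isolated complex solutions is at most the coefficient of $\prod_lX_l^{n_l}$ in $\prod_i\sum_ld_{il}X_l$.

**Lemma 5.1** *Let $U\subset\mathcal P_d$ be a subspace of dimension $w$ and codimension $k\ge1$. Let $\pi_s\in\mathcal P_d$ have coefficients that are polynomials of degree at most two in $s$. Assume that, for each $s\in T$, the set $\pi_s+U$ contains a polynomial positive on $T$. Put*

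$$\varphi(s):=\inf\{p(s)\mid p\in(\pi_s+U)\cap\mathcal P_d^+\}.$$

*Then*

$$\#\{s\in T\mid\varphi(s)>0\}\le1+4d(d+2)\,2^{\min\{w,k\}}\binom{d+1}{w}.$$

**Proof.** Suppose that the set has at least $M+1$ components. Then there are $s_0<\dots<s_{2M}$ with $\varphi(s_i)>0$ for even $i$ and $\varphi(s_i)=0$ for odd $i$.

*Step 1: perturbation.* Write $U=\ker\Lambda$, with $\Lambda:\mathcal P_d\to\mathbb R^k$ linear and onto, and put $z(s):=\Lambda\pi_s$. Let $z$ range over the open convex set $\Lambda(\operatorname{int}\mathcal P_d^+)$, which contains the compact set $z(T)$. Let $L$ range over the interior of the dual cone of $\mathcal P_d^+$. The function

$$\Phi(z,L):=\min\{L(p)\mid p\in\mathcal P_d^+,\ \Lambda p=z\}$$

is finite, convex in $z$ and concave in $L$. It is therefore jointly continuous [18, Theorem 35.1]. Also,

$$\Phi\Big(z(s),\operatorname{ev}_s+\eta\!\int_T\Big)\downarrow\varphi(s)\qquad\text{as }\eta\downarrow0 .$$

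Consequently there is a nonempty open set $\Omega$ of triples $(\zeta,L,\delta)$, with $\delta>0$, for which

$$s\mapsto\Phi(z(s)+\zeta,\operatorname{ev}_s+L)-\delta\tag{7}$$

is defined and continuous on $T$ and alternates in sign at the $s_i$. For each such triple, (7) has at least $2M$ zeros.

*Step 2: optimality conditions.* Let $s$ be a zero of (7) and let $p$ be a minimizer. Then $p\ne0$ because $\delta>0$. A subgradient $y\in\mathbb R^k$ of $\Phi$ in its first argument gives a functional

$$\mu:=\operatorname{ev}_s+L-y'\Lambda$$

that is nonnegative on $\mathcal P_d^+$ and vanishes at $p$. The cone generated by the evaluations on $T$ is closed, so $\mu$ is a nonnegative combination of evaluations at zeros of $p$.

Factor $p=\omega\psi^2\chi$. Here $\omega\in\{1,t,1-t,t(1-t)\}$, of degree $o$, records the endpoint zeros of $p$. The polynomial $\psi$ is monic of degree $j$ and has a simple root at each zero of $p$ in $]0,1[$. The polynomial $\chi$ has $H:=d-o-2j+1\ge1$ coefficients. Then $(s,\psi,\chi,y)$ solves

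$$\begin{aligned}
\Lambda(\omega\psi^2\chi)-z(s)-\zeta&=0,\\
(\operatorname{ev}_s+L)(\omega\psi^2\chi)-\delta&=0,\\
(\operatorname{ev}_s+L-y'\Lambda)(\omega\psi\,t^i)&=0,\qquad0\le i<H+j .
\end{aligned}\tag{8}$$

For fixed $(\omega,j)$, this is a square system in $1+j+H+k$ unknowns.

The derivative of its left side with respect to $(\zeta,L,\delta)$ is onto, since the polynomials $\omega\psi t^i$ are linearly independent. By the parametric form of Sard's theorem, we can fix a triple in $\Omega$ for which every real solution of each of the finitely many systems (8) has a nonsingular Jacobian. These solutions are then isolated over $\mathbb C$.

*Step 3: counting.* Group the unknowns as $s,\psi,\chi,y$. The number of real solutions of (8) is at most the coefficient of $X_1X_2^jX_3^HX_4^k$ in

$$(dX_1+2X_2+X_3)^{k+1}(dX_1+X_2+X_4)^{H+j}.$$

Put $\alpha:=k+1-H$ and $\bar\alpha:=H+j-k$. The coefficient vanishes unless both are nonnegative, and

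$$\alpha+\bar\alpha=j+1,\qquad\alpha+2\bar\alpha=w+1-o .$$

Choose first the factors that supply $X_3$ and $X_4$, and then the one that supplies $X_1$. This bounds the coefficient by

$$(j+1)\,d\,2^\alpha\binom{k+1}{\alpha}\binom{k+\bar\alpha}{\bar\alpha}.$$

Here $j\le w$ and $\alpha\le\min\{w,k\}+1$. The identity $(1+\xi)^{k+1}(1-\xi^2)^{-k-1}=(1-\xi)^{-k-1}$ gives

$$\sum_{\alpha+2\bar\alpha=w+1-o}\binom{k+1}{\alpha}\binom{k+\bar\alpha}{\bar\alpha}=\binom{k+w+1-o}{k}\le\binom{d+2}{w+1}.$$

Summing over $j$ and the four choices of $\omega$, we obtain

$$2M\le8(w+1)\,d\,2^{\min\{w,k\}}\binom{d+2}{w+1}=8d(d+2)\,2^{\min\{w,k\}}\binom{d+1}{w}.\qquad■$$

**Proposition 5.1** *Let $1\le n<d$ and $\nu:=\min\{n,d-n\}$. Then*

$$N(n,d)\le8(d+1)^3\,2^\nu\binom dn .$$

**Proof.** Let $\sigma$ be regular. With $U=\operatorname{span}\{a_1,\dots,a_n\}$ and $\pi_s=-b$, we have $\varphi(s)=\min_{x\in F}p_x(s)$. Hence $\{\varphi>0\}=S$.

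With $U=V$ and $\pi_s(t)=-(t-s)^2$, duality gives

$$\begin{aligned}
\varphi(s)&=\inf\{p(s)\mid p\in V,\ p(t)\ge(t-s)^2\text{ on }T\}\\
&=\sup\Big\{\sum_t\lambda_t(t-s)^2\ \Big|\ \lambda\in\mathbb R_+^{(T)},\ \sum_t\lambda_tp(t)=p(s)\text{ for all }p\in V\Big\}.
\end{aligned}$$

So $\varphi(s)>0$ exactly when some feasible $\lambda$ has positive mass outside $s$. Testing on a positive $p\in V$ shows that such a $\lambda$ has $\lambda_s<1$. Deleting $\lambda_s$ and dividing by $1-\lambda_s$ then gives the condition of Lemma 2.1(iii). Conversely, any $\lambda$ as in that condition is nonzero. Hence $\{\varphi>0\}=E$.

Apply Lemma 5.1 with $w=n$ and with $w=n+1$. In both cases $\min\{w,k\}\le\nu+1$ and $\binom{d+1}{w}\le(d+1)\binom dn$. ■

**Corollary 5.1** *The bounds (1) hold. If $\nu\to\infty$ and $\nu=o(d)$, then*

$$\binom dn^{1/2-o(1)}\le N(n,d)\le\binom dn^{1+o(1)}.$$

**Proof.** For $d\ge40$ we have $8(d+1)^3\le d^4$. Both $d$ and $2^\nu$ are at most $\binom dn$, so Proposition 5.1 gives the upper bound in (1).

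For the lower bound, apply Proposition 4.1 with

$$k:=\min\left\{\left\lfloor\frac n2\right\rfloor,\left\lfloor\frac{d-n-3}2\right\rfloor,\left\lfloor\frac d{40}\right\rfloor\right\},\qquad q:=\left\lfloor\frac{d-8}{2k}\right\rfloor-3 .$$

Then $\nu/40\le k\le\nu$. Since $d/k\ge40$, we have $q\ge d/(2k)-8\ge d/(4k)\ge(3d/k)^{1/3}$. Therefore

$$q^k\ge(3d/\nu)^{\nu/120}\ge\binom dn^{1/120}.$$

In the asymptotic statement, $\log\binom dn\sim\nu\log(d/\nu)$. The upper bound follows from Proposition 5.1. For the lower bound, take $k=\lfloor(\nu-3)/2\rfloor$ and the same formula for $q$, so that $q\sim d/\nu$. ■

## 6 Detecting extraneous variables

The input is now a regular system whose interval endpoints and polynomial coefficients are rational numbers in binary. All coefficients are listed, and neither $n$ nor $d$ is fixed.

**Proposition 6.1** *It is NP-hard to distinguish regular systems with $S\ne\emptyset$ from regular systems with $E=\emptyset$. In particular, it is NP-hard to decide whether a regular system has an extraneous index, and likewise a strongly extraneous, DOS or nonbinding index.*

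**Proof.** We reduce from satisfiability of formulas with exactly three literals per clause [9]. Let the formula have $r$ variables, and take the cube and the functions $X,Z$ of Lemma 4.2(i). Associate $u_i$ with the $i$th variable and $\bar u_i$ with its negation. Let $R$ be the part of the cube on which, for every clause, the three associated functions have sum at least $1/2$.

Write the constraints of $R$ as "affine function $\ge0$". Let $\ell_1,\dots,\ell_m$ be a list containing each of these functions twice and the constant $1$ twice. Use (3) with $I=[-1,2]$, so that $T=[-1,\Theta]$ with $\Theta=2m+2$. Set

$$\delta:=16^{-r-1},\qquad\varepsilon:=\frac{\delta}{100\,\Theta^3}.$$

Let $V$ be the space of polynomials $\Pi f[g,P,\beta]$ in which $\beta$ is arbitrary, $g=c_2t^2+c_1t+c_0$, and

$$c_2(Z-\delta)+c_1X+c_0=\sum_{i=1}^mP_i\ell_i\tag{9}$$

holds identically.

We need two observations. First, at $y=(1/2,\dots,1/2)$ every $\ell_i$ is at least $1/3$, while $|Z-\delta|$ and $|X|$ are at most one. Thus $R\ne\emptyset$, and (9) with $P\ge0$ implies

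$$\sum_iP_i\le9\max_j|c_j|.\tag{10}$$

Second, an affine function that is positive on $R$ equals $\sum_iP_i\ell_i$ with all $P_i>0$. To see this, subtract a small positive multiple of $\sum_i\ell_i$ and use Farkas' lemma. Since each function is listed twice, we can also make any one prescribed $P_i$ zero and keep the others positive.

Taking $g=1$, $P>0$ and $\beta=0$ shows that $V$ contains a positive polynomial. By the remark after Lemma 2.1, $V$ comes from a regular system. Rational linear algebra constructs this system in polynomial time.

*Case 1: the formula is satisfiable.* Fix a satisfying assignment, and let $y^*$ be the vertex of the cube at which the functions of the false literals vanish. The functions of the true literals are at least $1/2$ there, so $y^*\in R$. By (5), $Z(y^*)=s^2$, where $s:=X(y^*)\in[0,1]$. We claim that $s\in S$.

Suppose that a nonzero $p=\Pi f[g,P,\beta]\in V$ is nonnegative on $T$ and vanishes at $s$. If $g=0$, then (10) and Lemma 2.2 give $p=0$. So we may scale to $\max_j|c_j|=1$. Lemma 2.2 applies with $A=3\Theta^2$ and yields $|f-g|\le\delta/9$ on $I$. Hence

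$$|g(s)|\le\delta/9,\qquad g(s\pm1)\ge-\delta/9 .$$

These inequalities imply $|\dot g(s)|\le c_2+2\delta/9$, where $\dot g$ is the derivative of $g$. Evaluating (9) at $y^*$ gives $\delta c_2\le g(s)$, so $c_2\le1/9$.

It follows that $|c_2|\le1/9$, $|\dot g(s)|\le2/9$ and $|g(s)|\le1/9$. Expanding $g$ around $s$ now gives $\max_j|c_j|\le4/9$, a contradiction. By Lemma 2.1(ii), $s\in S$.

*Case 2: the formula is unsatisfiable.* Given $y\in R$, make true in each complementary pair a literal whose function is at least as large as the other. Some clause is then false. One of its literals has a function of value at least $1/6$, and so does the complementary literal. By (5),

$$Z-X^2\ge16^{1-r}/36>\delta\quad\text{on }R.\tag{11}$$

Fix $s\in T$. We construct a nonnegative $p\in V$ whose only zero in $T$ is $s$. This excludes $s\in E$: in Lemma 2.1(iii) it would force $\lambda=0$, although $V$ contains a positive polynomial.

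Let $\tau_i$ be a pole nearest to $s$. Every other pole is at distance at least one from $s$. For $\kappa\in\{0,1\}$ and $g=(t-s)^2+\kappa$, the left side of (9) is positive on $R$ by (11). Choose corresponding solutions $P^0$ and $P^1$ with $P^1_i=0$ and all other entries positive. By (10),

$$\varepsilon^2\sum_lP^1_l\le9\varepsilon^2(\Theta^2+1)<1 .$$

If $s=\tau_i$, then $p=\Pi f[(t-s)^2+1,P^1,0]$ has the required properties.

Otherwise define, for $\kappa\in[0,1]$,

$$P^\kappa:=(1-\kappa)P^0+\kappa P^1,\qquad\alpha_l(\kappa):=\frac{\varepsilon^2P_l^\kappa}{(\tau_l-s)^2}.$$

Since $\sum_l\alpha_l(0)>0$ and $\sum_l\alpha_l(1)<1$, some $\kappa\in\,]0,1[$ satisfies $\sum_l\alpha_l(\kappa)=\kappa$. For this $\kappa$, all $\alpha_l:=\alpha_l(\kappa)$ are positive. Partial fractions give

$$(t-s)^2\left(1+\sum_l\frac{\alpha_l}{(t-\tau_l)^2}\right)=f[(t-s)^2+\kappa,P^\kappa,\beta],\qquad\beta_l=\frac{2\alpha_l(\tau_l-s)}{\varepsilon}.$$

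Multiplying by $\Pi$ gives a nonnegative element of $V$ that vanishes only at $s$. Hence $E=\emptyset$. ■

## 7 Conclusion

For regular polynomial systems, the phenomena of [11] considered here behave in two ways.

- (A) Redundancy and superfluity relative to the dual value hold at every index.
- (B) The extraneous indices, and the strongly extraneous (equivalently DOS or nonbinding) indices, can form $\binom dn^{\Theta(1)}$ intervals in the range of (1), and no more. Deciding whether there are any such indices is NP-hard.

When $n<d$ is unrestricted, Example 1.1 and Proposition 5.1 show that the largest number of intervals is $2^{\Theta(d)}$. Removing the excess can therefore enlarge the description of the index set exponentially. In Example 1.1, a subsystem with the same solution set must cut off each point $x^j$ from the proof of Proposition 3.1. If it retains no index of $S$, its index set has at least $2^n$ components, while the original system uses one interval and degree $4n+2$.

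The exact exponent remains open. For fixed $n\ge2$, our bounds place $N(n,d)$ between constant multiples of $d^{\lceil n/2\rceil}$ and $d^{n+3}$. The reduction in Section 6 uses exponentially small numbers, so it does not establish strong NP-hardness.
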